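# Global Convergence of Deep Linear ResNets at Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze gradient descent (GD) and stochastic gradient descent (SGD) on deep linear residual networks whose hidden weights start at zero and whose input and output maps are frozen. Zou, Long and Gu (2020) proved global convergence under a condition that deteriorates with the condition number $\kappa$ of the data covariance. We remove this dependence: for a well-conditioned output map, GD converges linearly whenever an optimal product of hidden layers lies within constant Frobenius distance of the identity. For standard Gaussian maps, we reduce their width $\Omega(kr\kappa^2\log n)$ to $\Omega(r+k+\|\Phi\|_F)$. Here $n$ is the sample size, $r$ the data rank, $k$ the output dimension and $\Phi$ the least-squares solution. The bound has no logarithmic factors, and width $\max\{r,k\}$ is necessary. The same width suffices for SGD, for every minibatch size and target accuracy.

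## 1 Introduction

Deep linear networks compute only linear functions, but their training is nonconvex. They therefore allow a clean comparison between the width needed to represent a solution and the width needed for a gradient method to find one.

For the residual parameterization of Hardt and Ma (2017), Bartlett et al. (2019) proved convergence of GD from zero initialization when the data are whitened and the target is close to the identity. Zou et al. (2020) extended this to arbitrary data and to hidden layers of width $m$ placed between fixed maps $A$ and $B$. Their main theorem assumes that the initial excess loss $f(0)$ satisfies

$$
\frac{\sigma_{\min}^2(A)\sigma_{\min}^2(B)}{\|A\|_2\|B\|_2}\ge C\,\frac{\|X\|_2\sqrt{f(0)}}{\sigma_r^2(X)}. \tag{1}
$$

For Gaussian $A$ and $B$, this leads to width $\Omega(kr\kappa^2\log(n/\delta))$ at failure probability $\delta$. Their guarantee for SGD with batch size $b$ and accuracy $\epsilon$ needs a further factor $(n/b)^2\log^2(1/\epsilon)$. Representing the solution takes only width $\max\{r,k\}$.

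We close this gap up to a constant factor, provided that the target is not too large relative to the scale of $A$ and $B$. Our contributions are the following.

- **A weaker condition on the transformations.** We replace (1) by a bound on the distance from the identity to an optimal product of hidden layers. The permitted distance does not shrink with $\kappa$ or with the condition number of $A$. It shrinks at most logarithmically with that of $B$.
- **Optimal width for GD.** For Gaussian entries of variances $\alpha^2$ and $\beta^2$, width $C(r+k+\log(1/\delta)+\|\Phi\|_F/(\alpha\beta))$ gives convergence in $O(\kappa\log(1/\epsilon))$ iterations at every depth.
- **The same width for SGD.** The last iterate reaches any accuracy with any batch size. The leading term of the iteration bound matches that of Zou et al. (2020).

The Gaussian result needs a different method from the deterministic one. We expand the trajectory as a polynomial in the initial Gram matrix and bound its coefficients uniformly in time and in the data spectrum. Nonnegativity of Gaussian moments turns these bounds into spectral-norm bounds for all terms of degree up to a constant multiple of $m$. A stability estimate handles the remaining terms.

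### 1.1 Additional related work

For standard deep linear networks, Du and Hu (2019) require width $\tilde\Omega(Lrk\kappa^3)$. Hu et al. (2020) use orthogonal initialization and require width $\tilde\Omega(\tilde r k\kappa^2(1+\|\Phi\|_2^2))$, where $\tilde r$ is the stable rank of the data. Both papers train all layers and use a different output scaling. Liu et al. (2022) study acceleration by momentum in wide networks. Marion and Chizat (2024) treat gradient flow from random residual initialization when the initial loss is small.

Other results use imbalance between layers (Wu et al., 2019; Min et al., 2023), whereas our trainable layers start exactly balanced. Zhang and Peyré (2026) obtain linear width for two-layer networks through conservation laws. Their extension to deep ResNets assumes a bound on the residual branches throughout training. Nguegnang et al. (2026) show that SGD approaches critical points of a regularized loss. We know of no earlier guarantee at width $O(r+k)$ for the present model with arbitrary depth and covariance.

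Several ingredients are borrowed. Lemma A.1 and the one-step SGD estimate adapt the arguments of Zou et al. (2020). Lemma A.2 is a forced version of the path-length bound for quadratics of Gupta et al. (2021). Lemma B.2 applies Cauchy's method of majorants. Lemma B.3 uses the classical observation that entrywise domination controls even Schatten norms (see Simon, 1981). Yarotsky et al. (2026) also combine power series with Gaussian moments, in a formal expansion in training time.

### 1.2 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $H^+$ for the pseudoinverse, and $\sigma_j(H)$ for the $j$-th largest singular value. The ratio of the extreme nonzero singular values is $\operatorname{cond}(H)$. Let $J(H)$ be the least number of intervals $[h,2h]$ that cover the nonzero squared singular values, so that $J(H)\le 1+2\log_2\operatorname{cond}(H)$. For matrices, $|H|$ and $\le$ are entrywise, and $\preceq$ is the semidefinite order. The letter $C$ denotes absolute constants that may change between occurrences.

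## 2 Problem Setup

**Model.** Fix $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{k\times m}$. The network maps $x$ to $BMAx$, where

$$
M=(I+W_L)\cdots(I+W_1),\qquad W_l\in\mathbb R^{m\times m}.
$$

Let $M_{>l}$ and $M_{<l}$ be the products of the layers above and below layer $l$. For $W=(W_1,\dots,W_L)$, put $\|W\|^2=\sum_l\|W_l\|_F^2$ and $\|W\|_1=\sum_l\|W_l\|_2$. Then $\|W\|_1\le\sqrt L\|W\|$.

**Loss function.** The inputs $X\in\mathbb R^{d\times n}$ have rank $r\ge1$, the labels are $Y\in\mathbb R^{k\times n}$, and $\kappa=\operatorname{cond}(X)^2$. The loss is $\mathcal L(W)=\sum_i\ell_i(W)$, where $\ell_i=\frac12\|BMAx_i-y_i\|_2^2$. Let $\Phi=YX^+$, and let $\mathcal L^*=\frac12\|\Phi X-Y\|_F^2$ be the optimal loss of linear regression. The excess loss is

$$
f(W)=\mathcal L(W)-\mathcal L^*=\tfrac12\|(BMA-\Phi)X\|_F^2 .
$$

Except in Proposition 4.1, we assume $\operatorname{rank}B=k$ and $\operatorname{rank}(AX)=r$. Define

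$$
\Lambda=\|B\|_2\|AX\|_2,\qquad \mu=\sigma_k(B)\sigma_r(AX),\qquad \Delta=B^+(BA-\Phi)X(AX)^+ .
$$

Since $AX$ and $X$ have the same row space,

$$
f(W)=\tfrac12\|B(M-I+\Delta)AX\|_F^2 . \tag{2}
$$

Thus $I-\Delta$ is the optimal product nearest to the identity. The gradients are

$$
\nabla_{W_l}f=M_{>l}^\top G\,M_{<l}^\top,\qquad G=G(W)=B^\top B(M-I+\Delta)AX(AX)^\top .
$$

**Algorithm.** Both methods start at $W^{(0)}=0$ and use a constant step size $\eta>0$. GD sets $W^{(t+1)}=W^{(t)}-\eta\nabla f(W^{(t)})$. SGD replaces the gradient by $\frac nb\sum_{i\in\mathcal B_t}\nabla\ell_i(W^{(t)})$, where the $\mathcal B_t$ are independent uniform subsets of size $b$.

## 3 Main Theory

One property of the GD trajectory will also drive the analysis of SGD. We call a run of GD *$P$-confined* if

$$
\|\Delta\|_2\le\tfrac14,\qquad \sup_t\|W^{(t)}\|_1\le\tfrac14,\qquad \eta L\sum_{t\ge0}\|G(W^{(t)})\|_2\le P .
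$$

### 3.1 Convergence guarantee of gradient descent

**Theorem 3.1.** Let $J=\min\{J(B),J(AX)\}$. If

$$
\|\Delta\|_F\le\frac1{100J}\qquad\text{and}\qquad \eta\le\frac1{5L\Lambda^2},
$$

then GD is $\sqrt{r+k}$-confined, and for all $t$,

$$
f(W^{(t)})\le\Big(1-\frac{\eta L\mu^2}{2}\Big)^t f(0).
$$

**Remark 3.2.** Since $\|\Delta\|_F\le\sqrt{2f(0)}/\mu$, condition (1) forces

$$
\|\Delta\|_F\le\frac{\sqrt2}{C\sqrt\kappa\,\operatorname{cond}(A)\operatorname{cond}(B)} .
$$

Also $J\le2\operatorname{cond}(B)$. Up to absolute constants, our theorem therefore contains Theorem 3.1 of Zou et al. (2020), including its step size and rate. When $\operatorname{cond}(B)=O(1)$, our radius is an absolute constant for all data and all $A$. Section 4 shows that this order is best possible.

For Gaussian maps and small targets, $\|\Delta\|_F^2$ is of order $kr/m$. Theorem 3.1 alone would thus require width of order $kr$. The next theorem replaces this product by a sum.

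**Theorem 3.3.** There is an absolute constant $C$ with the following property. Let $A$ and $B$ be independent, with i.i.d. $N(0,\alpha^2)$ and $N(0,\beta^2)$ entries respectively. Let $\delta\in(0,1)$, and suppose that

$$
m\ge C\Big(r+k+\log\frac1\delta+\frac{\|\Phi\|_F}{\alpha\beta}\Big). \tag{3}
$$

Put $\lambda=\alpha\beta m\|X\|_2$, and fix a nonrandom $\eta\le1/(80L\lambda^2)$. With probability at least $1-\delta$, GD satisfies

$$
f(W^{(t)})\le\Big(1-\frac{\eta L\lambda^2}{32\kappa}\Big)^t f(0)\qquad\text{for all }t.
$$

On the same event, GD is $(1+\frac14\log\kappa)$-confined, $\lambda/4\le\Lambda\le4\lambda$, and $\mu\ge\lambda/(4\sqrt\kappa)$.

**Remark 3.4.** With the largest permitted step, GD reaches excess loss $\epsilon$ in $O(\kappa\log(f(0)/\epsilon))$ iterations. If $\|\Phi\|_F=O(\alpha\beta(r+k))$ and $\delta$ is constant, width $O(r+k)$ suffices. This is optimal by Proposition 4.1.

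Corollary 3.4 of Zou et al. (2020) takes $\alpha=\beta=1$ and $\|Y\|_F=O(\|X\|_F)$, which gives $\|\Phi\|_F=O(\sqrt{r\kappa})$. Even for the worst such labels, (3) asks only for width of order $r+k+\sqrt{r\kappa}+\log(1/\delta)$, in place of $kr\kappa^2\log(n/\delta)$.

### 3.2 Convergence guarantee of stochastic gradient descent

SGD needs no condition on $A$ and $B$ beyond confinement of GD.

**Theorem 3.5.** Put $\nu=n/b$, $K=\Lambda^2/\mu^2$ and $\tau=\eta L\Lambda^2$. Suppose that GD with step size $\eta$ is $P$-confined, that $\tau\le1/(120\nu K)$, and that $\tau T\ge4$. Then, for every $\epsilon>0$, SGD satisfies

$$
\Pr\big[f(W^{(T)})>\epsilon\big]\le\frac{e^{-\tau T/(8K)}f(0)+112\,\nu\tau K\mathcal L^*}{\epsilon}+Ce^{4P}\nu\tau^4T^3\,\frac{\mathcal L(0)}{\Lambda^2}.
$$

The right side becomes arbitrarily small if we first take $\tau T$ large and then take $\tau$ small. Hence SGD reaches any accuracy under the condition of Theorem 3.1. For Gaussian maps we obtain an explicit bound.

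**Corollary 3.6.** In the setting of Theorem 3.3, assume (3). Given $\epsilon>0$ and $1\le b\le n$, set $\iota=\log(e+k\lambda^2/(\delta\epsilon))$ and choose

$$
T\ge\frac{Cn}{b\delta}\Big(\frac{\kappa^2\mathcal L^*}{\epsilon}\,\iota+\kappa^5\Big(k+\frac{\mathcal L^*}{\lambda^2}\Big)\iota^4\Big),\qquad \eta=\frac{384\,\kappa\iota}{L\lambda^2T}.
$$

Then SGD satisfies $f(W^{(T)})\le\epsilon$ with probability at least $1-2\delta$.

For constant $\delta$, fixed $\mathcal L^*>0$ and small $\epsilon$, the first term dominates and matches Corollary 3.7 of Zou et al. (2020). The width no longer depends on $n/b$ or $\epsilon$, and the guarantee concerns the last iterate rather than the best one. When $\mathcal L^*=0$, our bound on $T$ is polylogarithmic in $1/\epsilon$. In that case their Corollary 3.9 gives fewer iterations, at a larger width.

## 4 Discussion on Different Input and Output Linear Transformations

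**Identity transformations.** Let $m=d=k=r$ and $A=B=I$. Then $J=1$ and $\Delta=I-\Phi$. So $\|\Phi-I\|_F\le1/100$ suffices for every input covariance, which removes the whitening assumption from the local result of Bartlett et al. (2019).

Their negative example shows that $1/100$ cannot be replaced by a constant greater than $1$. Take all dimensions equal to one, $X=1$, $Y=-\gamma<0$, and $L$ even. The layers remain equal, so $M\ge0$ at all times and GD fails for every step size. Here $\|\Delta\|_F=1+\gamma$.

**Modified identity transformations.** Zou et al. (2020) construct maps of width $d+k$ with $BA=0$, $A^\top A=I$ and $BB^\top=\alpha^2I$. Here $J=1$ and $\|\Delta\|_F=\|\Phi\|_F/\alpha$, so $\alpha\ge100\|\Phi\|_F$ suffices. Condition (1) requires $\alpha$ of order $\|X\|_2\|\Phi X\|_F/\sigma_r^2(X)$, which lies between $\sqrt\kappa\|\Phi\|_F$ and $\kappa\|\Phi\|_F$.

**Narrow Gaussian transformations.** The term $r+k$ in (3) is necessary for any algorithm.

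**Proposition 4.1.** If $\Phi\ne0$ and $m<\max\{r,k\}$, then $\inf_Wf(W)>0$ almost surely for Gaussian $A$ and $B$.

*Proof.* It suffices to show that $\Phi X$ lies outside the linear space $\{BMAX:M\in\mathbb R^{m\times m}\}$. If $m<k$, the range of $B$ almost surely misses a given nonzero column of $\Phi X$. If $m<r$, let the columns of $O$ be an orthonormal basis of the range of $X$. The row space of the Gaussian $m\times r$ matrix $AO$ almost surely misses a given nonzero row of $\Phi O$. ∎

## 5 Conclusion

With Gaussian input and output maps, GD and SGD train deep linear ResNets at a width within a constant factor of the width needed for representation, however ill-conditioned the inputs are. The constant in Theorem 3.3 is large, and we have not optimized it. The analysis keeps the hidden layers near the identity, which is why (3) contains $\|\Phi\|_F/(\alpha\beta)$. We do not know whether this term can be removed.

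## A Proof of Main Theorems

We begin with two lemmas. All lemmas of this appendix are proved in Appendix B.

**Lemma A.1.** Suppose $\|\Delta\|_2\le1/4$. On the convex set $\mathcal D=\{W:\|W\|_1\le1/2\}$,

$$
2(1-\|W\|_1)^2L\mu^2f\le\|\nabla f\|^2\le2eL\Lambda^2f,\qquad \sum_i\|\nabla\ell_i\|^2\le2eL\Lambda^2\mathcal L,
$$

$$
-2L\|G\|_2\,I\preceq\nabla^2f\preceq5L\Lambda^2I,\qquad \|G(W)-G(W')\|_2\le2\Lambda^2\|W-W'\|_1 .
$$

Consequently, if $\eta\le1/(5L\Lambda^2)$ and all GD iterates satisfy $\|W^{(t)}\|_1\le1/4$, then $f(W^{(t)})\le(1-\eta L\mu^2/2)^tf(0)$.

**Lemma A.2.** Let $0\preceq H\preceq I$, and suppose that $J$ intervals $[h,2h]$ cover the nonzero eigenvalues of $H$. If $x_{s+1}=(I-H)x_s+\xi_s$, then

$$
\sum_{s\le t}\|Hx_s\|_2\le2\sqrt J\Big(\|x_0\|_2+\sum_{s<t}\|\xi_s\|_2\Big).
$$

We also use the equivariance of GD under $(A,B,W_l)\mapsto(OA,BO^\top,OW_lO^\top)$ for orthogonal $O$.

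### A.1 Proof of Theorem 3.1

Transposing (2) and reversing the layers exchanges $B$ with $(AX)^\top$. We may therefore assume $J=J(B)$. After a rotation, $AX(AX)^\top=\operatorname{diag}(a_1,\dots,a_m)$. Put

$$
\chi=2\sqrt J,\qquad R_t=M^{(t)}-I+\Delta,\qquad E_t=\eta LG(W^{(t)}).
$$

Column $j$ of $E_t$ is $H_j$ times column $j$ of $R_t$, where $H_j=\eta La_jB^\top B$. Each $H_j$ satisfies the hypothesis of Lemma A.2. Replacing one layer at a time in $M^{(s+1)}-M^{(s)}$ gives

$$
R_{s+1}=R_s-E_s+F_s,\qquad F_s=\frac1L\sum_l(E_s-P_{l,s}E_sQ_{l,s}),
$$

where $P_{l,s}=M^{(s+1)}_{>l}(M^{(s)}_{>l})^\top$ and $Q_{l,s}=(M^{(s)}_{<l})^\top M^{(s)}_{<l}$.

Let $c(\cdot)$ denote the row vector of Euclidean column norms of a matrix, and set $v_t=\sum_{s\le t}c(E_s)$. Let $\Omega_t$ be the entrywise maximum of $L|W_l^{(s)}|$ over all $l$ and all $s\le t$. We show by induction that

$$
\|\Omega_t\|_2\le1/(10\chi). \tag{4}
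$$

This holds at $t=0$. Assume it at time $t$, and write $\omega=\|\Omega_t\|_2\le1/20$.

**Bounding the column path lengths.** At times $s\le t$, each partial product $M'$ of the layers satisfies $|M'-I|\le e^{\Omega_t}-I$, where the exponential is the matrix exponential. Hence, for $s<t$,

$$
\|P_{l,s}-I\|_2\le e^{2\omega}-1,\qquad |Q_{l,s}-I|\le\bar Q:=e^{\Omega_t^\top}e^{\Omega_t}-I,\qquad \|\bar Q\|_2\le e^{2\omega}-1 .
$$

The identity $PEQ-E=(P-I)E+PE(Q-I)$ now gives

$$
c(F_s)\le c(E_s)\big((e^{2\omega}-1)I+e^{2\omega}\bar Q\big).
$$

The matrix in parentheses is nonnegative, is independent of $s$, and has norm at most $e^{4\omega}-1\le5\omega\le1/(2\chi)$. We can therefore sum over $s$ before taking norms. Applying Lemma A.2 to each column yields $\|v_t\|_2\le\chi\|\Delta\|_F+\frac12\|v_t\|_2$, so

$$
\|v_t\|_2\le2\chi\|\Delta\|_F\le2/(25\chi).
$$

**Bounding the weights.** Summing the GD updates gives

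$$
\Omega_{t+1}\le e^{\Omega_t^\top}\Big(\sum_{s\le t}|E_s|\Big)e^{\Omega_t^\top}.
$$

By the triangle inequality in each column, the middle factor has Frobenius norm at most $\|v_t\|_2$. Thus $\|\Omega_{t+1}\|_2\le2e^{0.1}/(25\chi)\le1/(10\chi)$, which proves (4).

It follows that $\|W^{(t)}\|_1\le1/20$ for all $t$, and Lemma A.1 gives the rate. Finally, $v_t$ has at most $r+k$ nonzero entries, so $\sum_{s\le t}\|E_s\|_2\le\sqrt{r+k}\,\|v_t\|_2\le\sqrt{r+k}$. ∎

### A.2 Proof of Theorem 3.3

We use the following fact (Vershynin, 2010, Corollary 5.35). For a $d_1\times d_2$ standard Gaussian matrix with $d_1\ge d_2$ and any $u\ge0$, with probability at least $1-2e^{-u^2/2}$, every singular value $\sigma$ satisfies

$$
|\sigma-\sqrt{d_1}|\le\sqrt{d_2}+u. \tag{5}
$$

**Conditioning on $A$.** By (5), except with probability $2e^{-m/32}$, the restriction of $A$ to the range of $X$ has all its singular values in $[\frac12\alpha\sqrt m,\,2\alpha\sqrt m]$. Fix such an $A$, and let $AX=\Pi\Sigma V^\top$ be a compact singular value decomposition. After a rotation, which preserves the law of $B$, we have $\Pi=[I_r,0]^\top$. Define

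$$
\hat B=\frac B{\beta\sqrt m},\qquad \Psi=\frac{\Phi XV\Sigma^{-1}}{\beta\sqrt m},\qquad R=\hat BM\Pi-\Psi,\qquad D=\eta L\beta^2m\Sigma^2 .
$$

Then $\eta LG=\hat B^\top RD\Pi^\top$, and neither $D$ nor $\Psi$ depends on $B$. Write $D=\operatorname{diag}(h_1,\dots,h_r)$. We have

$$
1\ge h_1\ge\dots\ge h_r\ge\frac{h_1}{16\kappa},\qquad \|\Psi\|_F\le\frac{2\|\Phi\|_F}{\alpha\beta m}. \tag{6}
$$

The last bound holds because $A(XV\Sigma^{-1})=\Pi$ implies $\|XV\Sigma^{-1}\|_2\le2/(\alpha\sqrt m)$.

**A polynomial recursion.** Let $q=k+r$ and $Z=[\hat B^\top,\Pi]$, and write

$$
\Gamma=Z^\top Z=I+N,\qquad N=\begin{pmatrix}\hat B\hat B^\top-I&\hat B\Pi\\ \Pi^\top\hat B^\top&0\end{pmatrix}.
$$

Let $I_1$ and $I_2$ project onto the first $k$ and last $r$ coordinates. We pad $R$, $\Psi$ and $D$ with zeros to size $q\times q$, placing $R$ and $\Psi$ in the upper right block and $D$ in the lower right block. With $E=RD$, we then have $\eta LG=ZEZ^\top$.

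For a tuple $U=(U_1,\dots,U_L)$ of $q\times q$ matrices, define

$$
\begin{aligned}
\mathcal F(U)&=\Gamma(I+U_L\Gamma/L)\cdots(I+U_1\Gamma/L),\\
\mathcal P_l&=(I+U_{l+1}^\top\Gamma/L)\cdots(I+U_L^\top\Gamma/L)\,E\,(I+\Gamma U_1^\top/L)\cdots(I+\Gamma U_{l-1}^\top/L),\\
\mathcal Q&=\mathcal F(U-\mathcal P)-\mathcal F(U)+E,\qquad\text{where }\mathcal P=(\mathcal P_1,\dots,\mathcal P_L).
\end{aligned}
$$

If $W_l=ZU_lZ^\top/L$ for all $l$, then $Z^\top MZ=\mathcal F(U)$ and $\eta\nabla_{W_l}f=Z\mathcal P_lZ^\top/L$. So the GD iterates have this form, and the state $S_t=(U_t,R_t)$ obeys

$$
S_{t+1}=S_t+\mathcal V(N,S_t),\qquad \mathcal V=(-\mathcal P,\ -E+I_1\mathcal QI_2),\qquad S_0=(0,\ I_1NI_2-\Psi). \tag{7}
$$

We measure states by $\|S\|_2=\frac1L\sum_l\|U_l\|_2+\|R\|_2$, and define $\|S\|_F$ in the same way.

**A reference speed.** Put $h_{r+1}=0$ and $\omega_0=h_1$. Given $\omega_t$, let $j(t)$ be the index with $h_{j(t)+1}<\omega_t\le h_{j(t)}$, and set

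$$
\theta_t=h_{j(t)}/4,\qquad \omega_{t+1}=(1-\theta_t)\omega_t,\qquad \pi_t=h_{j(t)+1}\big(\omega_{t+1}^{-1}-\omega_t^{-1}\big).
$$

With $\bar\omega=\sum_t\omega_t$, we claim that

$$
4\le\bar\omega\le\min\{4r,\ 17+4\log\kappa\},\qquad \sum_t\pi_t\le2r. \tag{8}
$$

The lower bound follows from $\omega_t\ge h_1(1-h_1/4)^t$. On the interval of times with $j(t)=j$, the $\omega_t$ form a geometric sequence with sum at most $4$. On the same interval, the $\pi_t$ telescope to at most $4/3$, since $\omega_{t+1}>\frac34h_{j+1}$. Finally, $\omega_t\le4\theta_t\le4\log(\omega_t/\omega_{t+1})$. So the times with $\omega_t>h_r$ contribute at most $4\log(64\kappa/3)$ to $\bar\omega$, and the remaining times contribute at most $4$. This proves (8).

The next two lemmas construct an approximate solution of (7) and show that the exact solution follows it.

**Lemma A.3.** For each $\zeta\in(0,1/200]$ there is $c_1\in(0,1)$, depending only on $\zeta$, such that the following holds. Suppose $m_0=\lfloor c_1m\rfloor\ge\max\{q,30\}$ and $\|\Psi\|_F\le\sqrt{c_1}$. With probability at least $1-2^{-m_0}$ over $B$, we have $\|N\|_2\le\zeta$, and there are states $\tilde S_t=(\tilde U_t,\tilde R_t)$ and numbers $\phi_t\ge0$ with $\tilde S_0=S_0$, $\tilde R_t=I_1\tilde R_tI_2$, and

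$$
\|\tilde S_t\|_2\le5\zeta,\qquad \|\tilde R_tD\|_2\le\omega_t\phi_t,\qquad \sum_t\omega_t\phi_t^2\le25\zeta^2\bar\omega,
$$

$$
\|\tilde S_{t+1}-\tilde S_t-\mathcal V(N,\tilde S_t)\|_F\le C\sqrt q\,2^{-m_0}\omega_t\phi_t .
$$

The constant $C$ does not depend on $\zeta$.

**Lemma A.4.** There are absolute constants $\zeta\in(0,1/200]$ and $C_3$ such that, if $m_0\ge C_3q$, the conclusions of Lemma A.3 imply $\sup_t\|S_t\|_2\le6\zeta$ and $\sum_t\|E_t\|_2\le6\zeta\bar\omega$.

**Completing the proof.** Fix $\zeta$ from Lemma A.4, and then $c_1$ from Lemma A.3. If the constant in (3) is large enough, (6) shows that both lemmas apply, and $2e^{-m/32}+2^{-m_0}\le\delta$.

On the resulting event, $\|N\|_2\le\zeta$ places the singular values of $\hat B$ in $[\frac12,2]$. This gives the stated bounds on $\Lambda$ and $\mu$, and hence $\eta\le1/(5L\Lambda^2)$. Since $\Delta=\hat B^+(\hat B\Pi-\Psi)\Pi^\top$ and $\|Z\|_2^2\le1+\zeta$, we obtain

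$$
\|\Delta\|_2\le10\zeta,\qquad \|W^{(t)}\|_1\le7\zeta,\qquad \eta L\sum_t\|G(W^{(t)})\|_2\le7\zeta\bar\omega\le1+\tfrac14\log\kappa .
$$

This is the claimed confinement, and Lemma A.1 gives the rate. ∎

### A.3 Proof of Theorem 3.5

Let $W^{(t)}$ and $\bar W^{(t)}$ be the SGD and GD iterates, and let $g_t$ be the stochastic gradient. Put $z_t=W^{(t)}-\bar W^{(t)}$ and $\rho=1/(\tau T)\le1/4$. Let $t^*$ be the first time at which $\sqrt L\|z_t\|>\rho$. For $t<t^*$ we have $W^{(t)}\in\mathcal D$.

Write $\mathbb E_t$ for expectation given the past. Sampling without replacement has no larger variance than sampling with replacement. So, for $t<t^*$, Lemma A.1 gives

$$
\mathbb E_t\|g_t-\nabla f\|^2\le\nu\sum_i\|\nabla\ell_i\|^2\le2e\nu L\Lambda^2\mathcal L(W^{(t)}). \tag{9}
$$

**The loss before $t^*$.** For $t<t^*$, let

$$
Q_t=f-\eta\langle\nabla f,g_t\rangle+\tfrac52L\Lambda^2\eta^2\|g_t\|^2,
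$$

with $f$ and $\nabla f$ evaluated at $W^{(t)}$. By Lemma A.1, $Q_t\ge f-\|\nabla f\|^2/(10L\Lambda^2)\ge0$. The same lemma gives $f(W^{(t+1)})\le Q_t$ when $t+1<t^*$. By (9) and the bound on $\tau$,

$$
\mathbb E_tQ_t\le\Big(1-\frac\tau{4K}\Big)f+14\nu\tau^2(f+\mathcal L^*)\le\Big(1-\frac\tau{8K}\Big)f+14\nu\tau^2\mathcal L^* .
$$

Iterating,

$$
\mathbb E\big[f(W^{(t)})\mathbf 1_{t<t^*}\big]\le e^{-\tau t/(8K)}f(0)+112\nu\tau K\mathcal L^* . \tag{10}
$$

In particular, $\mathbb E[\mathcal L(W^{(t)})\mathbf 1_{t<t^*}]\le2\mathcal L(0)$.

**The probability of stopping.** Let $t<t^*$. On the segment between $\bar W^{(t)}$ and $W^{(t)}$, Lemma A.1 gives

$$
\|I-\eta\nabla^2f\|_2\le1+p_t,\qquad p_t=2\eta L\|G(\bar W^{(t)})\|_2+4\tau\rho .
$$

Here $\sum_{t<T}p_t\le2P+4$. The gradient noise has conditional mean zero, so (9) yields

$$
\mathbb E\|z_{(t+1)\wedge t^*}\|^2\le(1+p_t)^2\,\mathbb E\|z_{t\wedge t^*}\|^2+4e\nu\eta^2L\Lambda^2\mathcal L(0).
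$$

By Markov's inequality,

$$
\Pr[t^*\le T]\le\frac L{\rho^2}\mathbb E\|z_{T\wedge t^*}\|^2\le4e^{4P+9}\nu\tau^4T^3\frac{\mathcal L(0)}{\Lambda^2}.
$$

Applying Markov's inequality to (10) at $t=T$ and adding the two bounds proves the theorem. ∎

### A.4 Proof of Corollary 3.6

For large $C$, we have $\eta\le1/(80L\lambda^2)$. On the event of Theorem 3.3,

$$
K\le256\kappa,\qquad 24\kappa\iota\le\tau T\le6144\kappa\iota,\qquad \tau T/K\ge24\iota,\qquad e^{4P}=e^4\kappa .
$$

Also $f(0)\le\frac12k\Lambda^2\|\Delta\|_2^2\le k\lambda^2$. Since $\nu K\tau=O(\nu\kappa^2\iota/T)$, the hypotheses of Theorem 3.5 hold for large $C$. Its bound is at most

$$
\frac{e^{-3\iota}k\lambda^2}{\epsilon}+O\Big(\frac{\nu\kappa^2\iota\mathcal L^*}{\epsilon T}\Big)+O\Big(\frac{\nu\kappa^5\iota^4(k+\mathcal L^*/\lambda^2)}T\Big).
$$

Each term is at most $\delta/3$. Adding the failure probability of Theorem 3.3 finishes the proof. ∎

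## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

On $\mathcal D$, we have $\prod_l(1+\|W_l\|_2)\le\sqrt e$ and $\prod_l(1-\|W_l\|_2)\ge1-\|W\|_1$. The rows of $(BMA-\Phi)X$ lie in the row space of $AX$, so $2\mu^2f\le\|G\|_F^2\le2\Lambda^2f$. Together these give the bounds on $\|\nabla f\|^2$. Similarly,

$$
\|\nabla_{W_l}\ell_i\|_F^2\le2e\|B\|_2^2\|Ax_i\|_2^2\,\ell_i\le2e\Lambda^2\ell_i .
$$

Let $M'$ and $M''$ be the first two derivatives of $M$ in a direction $V$ with $\|V\|=1$. The second derivative of $f$ in this direction is $\|BM'AX\|_F^2+\langle G,M''\rangle$. We have $\|M'\|_F\le\sqrt{eL}$. The nuclear norm of $M''$ is at most $\sqrt e\sum_{l\ne l'}\|V_l\|_F\|V_{l'}\|_F\le\sqrt eL$. Moreover, $\|G\|_2\le\Lambda^2(\sqrt e-1+\frac14)\le\Lambda^2$. The Hessian bounds follow because $\sqrt e\le2$ and $e+\sqrt e\le5$.

Replacing one layer at a time gives $\|M(W)-M(W')\|_2\le\sqrt e\|W-W'\|_1$, and hence the Lipschitz bound on $G$. For the last claim, each GD step decreases $f$ by at least $\frac\eta2\|\nabla f\|^2\ge\frac9{16}\eta L\mu^2f$. ∎

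### B.2 Proof of Lemma A.2

Split the nonzero eigenvalues into at most $J$ groups, each contained in $[h,2h]$ where $h$ is its least element. Let $x^{(a)}$ be the spectral component of a vector $x$ in group $a$. Then $\|H(I-H)^sx^{(a)}\|_2\le2h(1-h)^s\|x^{(a)}\|_2$. Therefore

$$
\sum_{s\ge0}\|H(I-H)^sx\|_2\le2\sum_a\|x^{(a)}\|_2\le2\sqrt J\|x\|_2 .
$$

Apply this to each term of $x_s=(I-H)^sx_0+\sum_{i<s}(I-H)^{s-1-i}\xi_i$. ∎

### B.3 Proof of Lemma A.3

We need three preliminary lemmas.

Substituting $\Gamma=I+N$, regard $\mathcal P_l$ and $\mathcal Q$ as linear combinations of words in the noncommuting letters $N,U_l,U_l^\top,E$. For such a polynomial $\mathcal R$, form $[\mathcal R]$ by taking absolute values of the coefficients and replacing these letters by commuting variables $x,u_l,u_l,y$ respectively. Put $\bar u=\frac1L\sum_lu_l$ and $\psi=x+\bar u+y$.

**Lemma B.1.** There is an absolute constant $C_0\ge1$ such that, coefficientwise,

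$$
[\mathcal P_l]\le\frac{C_0y}{1-\psi},\qquad [\mathcal Q]\le\frac{C_0y\psi}{1-\psi}.
$$

*Proof.* The product formulas give $[\mathcal P_l]\le ye^{(1+x)\bar u}$ and

$$
[\mathcal F(U-\mathcal P)]\le(1+x)\exp\big((1+x)(\bar u+ye^{(1+x)\bar u})\big).
$$

Both bounds are entire functions of $(x,\bar u,y)$ with nonnegative coefficients, and neither depends on $L$. Each coefficient is at most the value of the function at $(1,1,1)$. Let $C_0$ be the larger of these two values.

The polynomial $\mathcal Q$ is obtained from $\mathcal F(U-\mathcal P)$ by deleting the words without $E$, which sum to $\mathcal F(U)$, and the one-letter term $-E$. Every monomial in $(x,\bar u,y)$ has coefficient at least $1$ in $1/(1-\psi)$. The same holds for every nonconstant monomial in $\psi/(1-\psi)$. Both claims follow. ∎

Now treat the entries of $N$ and $\Psi$ as commuting indeterminates, keeping the symmetry of $N$ and all zero blocks. By (7), $S_t$ is a polynomial in them, with coefficients that do not depend on $B$.

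For a matrix $H$ of power series, let $H^{[i]}$ be its homogeneous part of degree $i$, and let $|H|$ now denote the result of taking absolute values of all coefficients. Write $H\ll H'$ if $H'-|H|$ has nonnegative coefficients. This relation respects sums, products and transposes. Put $\Xi=N+\Psi+\Psi^\top$.

**Lemma B.2.** There is an absolute constant $C_1\ge1$ such that each of the matrices

$$
U_{l,t},\qquad R_t,\qquad E_t/\omega_t,\qquad (U_{l,t+1}-U_{l,t})/\omega_t,\qquad (R_{t+1}-R_t)/\omega_t
$$

has no constant term and satisfies $H^{[i]}\ll(C_1\Xi)^i$ for all $i\ge1$.

*Proof.* Let $g(x)$ be the solution of $g=C_0x+3(C_0+1)g^2$ with $g(0)=0$. It is a rescaled Catalan series, so it has nonnegative coefficients and a positive radius of convergence. Put $v=x+3g^2$. Then $x\ll v\ll g$ and $C_0v/(1-3g)=g$. Below, scalar series are evaluated at $\Xi$, so the resulting matrices are symmetric and commute.

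*Cumulative bounds.* We show by induction that

$$
U_{l,t}\ll g,\qquad |R_t|+\sum_{s<t}|E_s|\ll v. \tag{11}
$$

At $t=0$ this follows from $R_0\ll\Xi$. Assume (11) up to time $t$. Since $h_j\le1$, we have $\sum_{s\le t}|E_s|\ll v$.

In each word of $\mathcal P_l$ or $\mathcal Q$, keep one occurrence of $E_s$, bound every other letter by $g$, and then sum over $s$. Lemma B.1 gives

$$
\sum_{s\le t}|\mathcal P_{l,s}|\ll\frac{C_0v}{1-3g}=g,\qquad \sum_{s\le t}|\mathcal Q_s|\ll\frac{3C_0vg}{1-3g}=3g^2 .
$$

The first bound yields $U_{l,t+1}\ll g$. The matrix $D$ is diagonal with entries in $[0,1]$. Hence $R_{s+1}=R_s(I-D)+I_1\mathcal Q_sI_2$ implies

$$
|R_{s+1}|+|E_s|\ll|R_s|+|\mathcal Q_s| .
$$

Summing over $s\le t$ gives the second part of (11) at time $t+1$.

*Bounds on the speed.* Put $\gamma=3C_0g/(1-3g)$ and $w=2v/(1-2\gamma)$, so that $w/2=v+\gamma w$. We show by induction that $E_t\ll\omega_tw$. This holds at $t=0$ because $\omega_0=h_1$.

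If it holds at time $t$, the same argument on words gives $\mathcal Q_t\ll\omega_t\gamma w\ll\omega_tw/2$. Consider the column of $E_{t+1}$ associated with $h_j$.

- Suppose $h_j\ge\omega_t$, so that $h_j\ge4\theta_t$. We use $E_{t+1}=E_t(I-D)+I_1\mathcal Q_tD$. The column is dominated by the same column of $(1-h_j/2)\omega_tw\ll\omega_{t+1}w$.
- Suppose $h_j<\omega_t$. By (11), the column is dominated by the same column of $h_jv\ll\omega_tw/2\ll\omega_{t+1}w$.

This closes the induction. It also gives $R_{t+1}-R_t\ll\frac32\omega_tw$ and $U_{l,t+1}-U_{l,t}\ll\omega_tC_0w/(1-3g)$.

All the scalar series in these bounds vanish at zero, converge near zero, and depend only on $C_0$. Their $i$-th coefficients are therefore at most $C_1^i$ for an absolute constant $C_1$. ∎

**Lemma B.3.** Let $H$ be a matrix polynomial with nonrandom coefficients and $H\ll\Xi^i$. Evaluate it at the random $N$ and the given $\Psi$. Then, for every even $p\ge2$,

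$$
\mathbb E\|H\|_2^p\le q\,\mathbb E\big(\|N\|_2+\|\Psi\|_F\big)^{ip}.
$$

*Proof.* We first show that every monomial in the entries of $N$ has nonnegative expectation. Let $\gamma_{aj}=\sqrt m\hat B_{aj}$, which are independent standard Gaussians. Each entry of $N$ is a nonnegative combination of terms $\gamma_{aj}$, $\gamma_{aj}\gamma_{a'j}$ with $a\ne a'$, and $\gamma_{aj}^2-1$.

By independence, it suffices to check that $\mathbb E[\gamma^a(\gamma^2-1)^c]\ge0$ for a standard Gaussian $\gamma$ and integers $a,c\ge0$. For odd $a$ the expectation vanishes. For even $a$, writing $\gamma^2=1+(\gamma^2-1)$ expresses it as a nonnegative combination of central moments of $\chi_1^2$. These are nonnegative because all cumulants of $\chi_1^2$ are positive.

Now $\|H\|_2^p\le\operatorname{tr}\big((HH^\top)^{p/2}\big)$, and this polynomial is dominated coefficientwise by $\operatorname{tr}(\Xi^{ip})$. Taking expectations monomial by monomial gives

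$$
\mathbb E\|H\|_2^p\le\mathbb E\operatorname{tr}\big((N+\bar\Psi+\bar\Psi^\top)^{ip}\big),
$$

where $\bar\Psi$ holds the absolute values of the numerical entries of $\Psi$. The block structure gives $\|\bar\Psi+\bar\Psi^\top\|_2=\|\bar\Psi\|_2\le\|\Psi\|_F$, and the claim follows. ∎

**Proof of Lemma A.3.** By (5), with $\vartheta=(2\sqrt q+u)/\sqrt m$, we have $\|N\|_2\le3\vartheta+\vartheta^2$ except with probability $4e^{-u^2/2}$. Integrating this tail and using $q\le m_0\le c_1m$ shows that the $L^{4m_0}$ norm of $\|N\|_2+\|\Psi\|_F$ is at most $C\sqrt{c_1}$. Choose $c_1$ so that this is at most $\zeta/(3C_1)$. Markov's inequality then gives $\Pr[\|N\|_2>\zeta]\le3^{-4m_0}$.

*Terms of degree at most $m_0$.* Fix $1\le i\le m_0$, and let $p=2\lceil m_0/i\rceil$. Then $p\le2m_0$ and $2m_0\le ip\le4m_0$. Define

$$
a_{i,t}=\|S_t^{[i]}\|_2,\qquad a'_{i,t}=\frac{\|S_{t+1}^{[i]}-S_t^{[i]}\|_2+\|E_t^{[i]}\|_2}{\omega_t}.
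$$

Lemmas B.2 and B.3, with Minkowski's inequality, give $\mathbb E\,a_{i,t}^p\le q\zeta^{ip}$ and $\mathbb E\,(a'_{i,t})^p\le q\zeta^{ip}$. The state norm averages over the layers, so no factor depending on $L$ appears.

By convexity, $a_{i,t+1}^p-a_{i,t}^p\le p\,\omega_ta_{i,t+1}^{p-1}a'_{i,t}$. Summing over $t$ and applying Hölder's inequality gives

$$
\mathbb E\sup_ta_{i,t}^p\le(1+p\bar\omega)q\zeta^{ip}.
$$

Also $\mathbb E\sum_t(\omega_t/\bar\omega)(a'_{i,t})^p\le q\zeta^{ip}$. By the inequalities of Markov and Jensen, except with probability $(2+p\bar\omega)q\,2^{-ip}\le10m_0^34^{-m_0}$,

$$
\sup_ta_{i,t}\le(2\zeta)^i,\qquad \Big(\sum_t\frac{\omega_t}{\bar\omega}(a'_{i,t})^2\Big)^{1/2}\le(2\zeta)^i. \tag{12}
$$

Thus $\|N\|_2\le\zeta$ and (12) holds for all $i\le m_0$, except with probability $10m_0^44^{-m_0}+3^{-4m_0}\le2^{-m_0}$. We work on this event.

*Truncation.* For complex $z$, define

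$$
\tilde S_t(z)=\sum_{i=1}^{m_0}z^iS_t^{[i]},\qquad \tilde S_t=\tilde S_t(1),\qquad \phi_t=\sum_{i=1}^{m_0}2^ia'_{i,t}.
$$

Truncation preserves the block structure of $R_t$, and $\tilde S_0=S_0$ because $S_0$ has degree one. Since $\sum_{i\ge1}(4\zeta)^i\le5\zeta$, (12) gives $\sum_t\omega_t\phi_t^2\le25\zeta^2\bar\omega$. For $|z|\le2$, we also have

$$
\|\tilde S_t(z)\|_2\le5\zeta,\qquad \|\tilde S_{t+1}(z)-\tilde S_t(z)\|_2+\|\tilde R_t(z)D\|_2\le\omega_t\phi_t .
$$

Consider the polynomial

$$
\mathcal R_t(z)=\tilde S_{t+1}(z)-\tilde S_t(z)-\mathcal V(zN,\tilde S_t(z)),
$$

in which transposes are taken without conjugation. The full sum $\sum_iz^iS_t^{[i]}$ solves (7) with data $(zN,z\Psi)$, so $z^{m_0+1}$ divides $\mathcal R_t(z)$.

For $|z|=2$, evaluate Lemma B.1 at the spectral norms of the letters, where $\psi\le7\zeta$. This gives $\|\mathcal R_t(z)\|_2\le C\omega_t\phi_t$. The maximum principle for $z^{-m_0-1}\mathcal R_t(z)$ then yields $\|\mathcal R_t(1)\|_2\le C2^{-m_0}\omega_t\phi_t$. Passing to the Frobenius norm costs a factor $\sqrt q$. ∎

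### B.4 Proof of Lemma A.4

Define

$$
\rho_t=R_t-\tilde R_t,\qquad \xi_t=\|\rho_tD\|_F,\qquad \mathcal E_t=\|\rho_tD^{1/2}\|_F^2,\qquad d_t=\|S_t-\tilde S_t\|_F+\sqrt q\,2^{-m_0}.
$$

We prove by induction that $d_t\le\zeta$. This holds at $t=0$ when $C_3$ is large. Suppose that it holds up to time $t$.

**One-step differences.** Compare $\mathcal P_l$ and $\mathcal Q$ at the two states by changing one letter at a time. First change every $E_t$ to $\tilde R_tD$, and then change the letters $U_l$ and $U_l^\top$. Measure the changed letter in Frobenius norm and the others in spectral norm.

The resulting differences are bounded by the partial derivatives of the majorants in Lemma B.1, at points where $\psi\le7\zeta$. The derivative in $y$ is at most $C$ for $\mathcal P_l$ and at most $C\zeta$ for $\mathcal Q$. The derivative in each $u_l$ is at most $Cy/L$, and in the second stage $y=\|\tilde R_tD\|_2\le\omega_t\phi_t$. Including the error term from Lemma A.3, we obtain

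$$
d_{t+1}\le d_t+C\xi_t+C\omega_t\phi_td_t, \tag{13}
$$

$$
\rho_{t+1}=\rho_t-\rho_tD+F_t,\qquad \|F_t\|_F\le C\zeta\xi_t+C\omega_t\phi_td_t. \tag{14}
$$

These constants do not depend on $\zeta$. Fix $\zeta\le1/200$ so that $2(C\zeta)^2\le1/4$ in (14).

**A weighted energy estimate.** Since $D\preceq I$, expanding the square gives

$$
\mathcal E_{t+1}\le\mathcal E_t-\xi_t^2+\|F_t\|_F^2\le\mathcal E_t-\tfrac34\xi_t^2+C\omega_t^2\phi_t^2d_t^2 .
$$

Columns with $j\le j(t)$ have $\theta_th_j\le h_j^2/4$, and the others have $h_j\le h_{j(t)+1}$. Therefore

$$
\theta_t\mathcal E_t\le\tfrac14\xi_t^2+\theta_th_{j(t)+1}d_t^2 .
$$

Using $\omega_{t+1}^{-1}-\omega_t^{-1}=\theta_t/\omega_{t+1}$ and $\frac34\omega_t\le\omega_{t+1}\le\omega_t$, we deduce

$$
\frac{\mathcal E_{t+1}}{\omega_{t+1}}\le\frac{\mathcal E_t}{\omega_t}-\frac{\xi_t^2}{2\omega_t}+(\pi_t+C\omega_t\phi_t^2)d_t^2. \tag{15}
$$

**Closing the induction.** Square (13) and use $(a+a')^2\le(1+\omega_t)a^2+2a'^2/\omega_t$. For an absolute constant $C_2$,

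$$
d_{t+1}^2\le(1+\omega_t+C_2\omega_t\phi_t^2)d_t^2+C_2\xi_t^2/\omega_t. \tag{16}
$$

Let

$$
V_t=d_t^2+2(C_2+1)\frac{\mathcal E_t}{\omega_t}+\sum_{s<t}\frac{\xi_s^2}{\omega_s}.
$$

By (15) and (16),

$$
V_{t+1}\le\big(1+C(\omega_t+\pi_t+\omega_t\phi_t^2)\big)V_t ,
$$

and the same inequality holds at all earlier times. We have $V_0=q4^{-m_0}$. By (8) and Lemma A.3, $\sum_s(\omega_s+\pi_s+\omega_s\phi_s^2)\le7r$. Hence

$$
V_{t+1}\le q\,4^{-m_0}e^{Cr}\le\zeta^2,
$$

provided that $m_0\ge C_3q$ with $C_3$ large. This gives $d_{t+1}\le\zeta$ and completes the induction.

It follows that $\|S_t\|_2\le6\zeta$ for all $t$ and that $\sum_t\xi_t^2/\omega_t\le\zeta^2$. By Cauchy–Schwarz and $\bar\omega\ge1$,

$$
\sum_t\|E_t\|_2\le\sum_t\omega_t\phi_t+\sum_t\xi_t\le5\zeta\bar\omega+\zeta\sqrt{\bar\omega}\le6\zeta\bar\omega .
$$

∎
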